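# Random-effects densities in the linear mixed-effects model with informative visit times: identification and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the densities of the random intercept and slope in the model $Y_{k,j}=\alpha_k+\beta_kT_{k,j}+\varepsilon_{k,j}$, with $N$ individuals and $J$ visits. Each visit takes place in a short window around its scheduled date. Inside the window, its time may depend in any way on the random effects and on earlier measurements. Each error is independent of the past. The densities lie in a Sobolev ball, and the unknown error law ranges over an ordinary smooth class which contains a log-Lipschitz density. For large $N$ and $J$, we prove that the minimax mean integrated squared error is
$$\exp\Big\{-\Theta\Big(\sqrt{(J\wedge\log N)\,\log (J\wedge N)}\Big)\Big\}.$$
A polynomial rate is therefore possible if and only if $J$ grows at least like a power of $N$. We also show that identification fails for every finite $J$, and we quantify the failure. When the error is known to be a sum of i.i.d. Laplace variables, $J\to\infty$ and $\log J=o(\log N)$, we obtain the exact constant in the exponent.

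**Keywords.** Deconvolution. Linear mixed-effects model. Informative visit times. Feedback. Partial identification. Minimax rate.

## 1. Introduction

Longitudinal studies schedule their visits, but participants do not come exactly on schedule. A patient whose disease progresses quickly, or whose last measurement was alarming, may come a little early. We consider the linear mixed-effects model
$$Y_{k,j}=\alpha_k+\beta_kT_{k,j}+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J,\tag{1}$$
where the pairs $(T_{k,j},Y_{k,j})$ are observed. Individuals are i.i.d., and we drop their index from now on. The aim is to recover the densities $f_\alpha$ and $f_\beta$ under the following assumptions, in which $f^*$ is the Fourier transform of $f$.

- **(A1)** $|T_j-j|\le\rho$ for all $j$, where $\rho\in(0,1/2)$ is known.
- **(A2)** Each $\varepsilon_j$ has density $f_\varepsilon$ and is independent of $\mathcal F_j=\sigma(\alpha,\beta,T_1,\dots,T_j,\varepsilon_1,\dots,\varepsilon_{j-1})$.
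- **(A3)** $f_\varepsilon$ belongs to the class $\mathcal E$ of centred densities with variance at most $Q$ and $|f^*_\varepsilon(u)|\ge k_0(1+|u|)^{-\gamma}$ for all $u$.
- **(A4)** $\mathbb E(\alpha^2+\beta^2)\le L$, and $\int|f^*(u)|^2(1+u^2)^\delta du\le L$ for $f=f_\alpha$ and $f=f_\beta$, where $\delta>0$.

The errors are thus i.i.d. and independent of $(\alpha,\beta)$. They need not be symmetric, and $\alpha$ and $\beta$ may be dependent. No model is imposed on the choice of $T_j$ inside its window.

For deterministic times, deconvolution estimators have been studied by Comte and Samson (2012), Dion (2014) and Mabon (2014); see also Arellano and Bonhomme (2012). Mabon (2014) treats the case $\rho=0$ with unknown noise. For ordinary smooth errors, six visits then give adaptive estimators with polynomial rates, under a symmetry assumption in the case of $f_\alpha$.

Outcome-dependent visit times have a large literature in biostatistics. We can cite Lipsitz et al. (2002), Lin et al. (2004), McCulloch et al. (2016) and Yang et al. (2026). These works deal with regression parameters, under an ignorability condition or a model for the visits.

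In econometrics, (A2) is a form of sequential exogeneity with unrestricted feedback, surveyed by Bonhomme (2025). Chamberlain (2022) showed that feedback can destroy the identification of the mean of a random coefficient. Lee (2025) characterizes the identified sets for its mean, variance and distribution function at a fixed panel length. Bonhomme et al. (2025) characterize the moment conditions that are exactly robust to feedback, and give a random coefficient example with no informative one. Chernozhukov et al. (2013) study how bounds on average effects of discrete regressors shrink with the panel length. To our knowledge, no minimax rate or identification rate is available for a random-effects density under unrestricted feedback.

This paper determines both rates in Model (1), on the logarithmic scale. Theorem 3.2 gives the order of the logarithm of the minimax risk for all large $N$ and $J$. The estimator uses neither the error law, nor the visit mechanism, nor $\delta$. The lower bound holds for every $\rho>0$ and every known error density whose logarithm is Lipschitz. For such errors, the polynomial rates obtained with a fixed number of visits do not survive any informative departure from the schedule, however short the windows. Theorem 3.3 gives the exact exponent for known Laplace-type errors when $J\to\infty$ and $\log J=o(\log N)$.

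Some ingredients are borrowed. Weighting differences by functions of the past is the principle of Arellano and Bond (1991), and Deshpande et al. (2018) choose predictable weights recursively to reduce a bias. Minimum distance estimation of the noise from panel data appears in Neumann (2007). Oscillating alternatives are classical in deconvolution (Fan, 1991). Rotating the regression line around a design point is the source of non-identification in Lee (2025). The main new tools are a deconvolution in several stages at decreasing frequencies, and a visit mechanism built separately for each frequency, which shows that these stages cannot be avoided.

Section 2 defines the estimators and bounds their risk. Section 3 gives the lower bound and the resulting rates. Proofs are in Section 4, and three standard tools are recalled in the Appendix.

## 2. Statistical model and estimation procedure

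### 2.1. Notations

We write $f^*(u)=\int e^{iux}f(x)dx$, $\|f\|^2=\int|f|^2$ and $\mathcal E^*=\{f^*:f\in\mathcal E\}$. The symbol $\bullet$ stands for $\alpha$ or $\beta$, and all results hold for both. A bar denotes an average over the $N$ individuals. Constants $c,C>0$ may change from line to line and never depend on $N$ or $J$.

Let $G$ be the product of two standard logistic densities. Throughout, $L$ is large enough for $G$ to satisfy (A4) with $L/4$ in place of $L$.

Let $a$ be the positive root of $a^2+a=\rho^2$, and set
$$\kappa=a/\rho=e^{-\lambda},\qquad \lambda=\operatorname{arcsinh}\frac1{2\rho}.$$

### 2.2. A predictable substitute for the difference quotient

Suppose that each $u_j$ is a bounded function of $T_1,\dots,T_j$. By (A2) and successive conditioning,
$$\mathbb E\Big[\prod_{i\ge j}\frac{e^{\mathrm iu_i\varepsilon_i}}{f^*_\varepsilon(u_i)}\,\Big|\,\mathcal F_j\Big]=1,\qquad 1\le j\le J.\tag{2}$$
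The usual statistic $(Y_2-Y_1)/(T_2-T_1)$ does not qualify, because the weight of $\varepsilon_1$ involves $T_2$. We therefore guess the next visit time and correct the guess later.

Fix integers $K\ge2$ and $n\ge1$ such that $J'=J-4-4Kn\ge1$, and put $m=K^n$. Let $i_k=4+4K(k-1)$ for $k\le n+1$, and then $i_{k+1}=i_k+1$ until $i_{q+1}=J$, so that $q=n+J'$. Set
$$\Delta_k=T_{i_{k+1}}-T_{i_k},\qquad D_k=i_{k+1}+a-T_{i_k}.$$
Starting from $\ell_1=1$, define for $1\le k\le q$
$$s_k=\ell_k/D_k,\qquad \ell_{k+1}=\ell_k-s_k\Delta_k.\tag{3}$$
We use the three statistics
$$S^\beta=\sum_{k=1}^qs_k(Y_{i_{k+1}}-Y_{i_k}),\qquad S^\alpha=Y_1-T_1S^\beta,$$
$$S^0=Y_2-\frac{Y_1+Y_3}2-\Big(T_2-\frac{T_1+T_3}2\Big)S^\beta .$$

**Lemma 2.1.** *Assume (A1) and let $w_k=K^{-(k\wedge n)}\kappa^{(k-n)_+}$. For $\diamond\in\{\alpha,\beta,0\}$,*
$$S^\diamond=\sum_jb_jY_j=\diamond+\tau\beta+\sum_jb_j\varepsilon_j,\qquad|\tau|\le\kappa^{J'}/m,$$
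*where $b_j=b_j^\diamond$ is a function of $T_1,\dots,T_j$. The weights $b_1,b_2,b_3$ are constants in $[-1,1]$. Moreover $|b_{i_1}|\le w_1$, $|b_{i_{k+1}}|\le w_k$ for $k\ge1$, and the other weights vanish.*

### 2.3. Estimation with unknown noise

For $\psi\in\mathcal E^*$, define
$$W^\diamond(u,\psi)=\frac{e^{iuS^\diamond}}{\prod_j\psi(ub^\diamond_j)}.$$
By (2), the mean of $W^\bullet(u,f^*_\varepsilon)$ is close to $f_\bullet^*(u)$ and that of $W^0(u,f_\varepsilon^*)$ is close to $1$.

Let $\Psi_N\subset\mathcal E^*$ be a minimal $N^{-1/3}$-net of $\mathcal E^*$ for the supremum norm on $[-m,m]$, and let $\mathcal U=[-m,m]\cap N^{-1}\mathbb Z$. We set
$$\hat\psi\in\operatorname*{argmin}_{\psi\in\Psi_N}\max_{u\in\mathcal U}\big|\overline W{}^0(u,\psi)-1\big|,\qquad
\hat f_\bullet(x)=\frac1{2\pi}\int_{-m}^me^{-iux}\,\overline W{}^\bullet(u,\hat\psi)\,du.\tag{4}$$
With $H_0=J\wedge\log N$, the tuning parameters and the rate are
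$$K=\lfloor(J\wedge N)^{c_1}\rfloor,\qquad n=\big\lfloor\sqrt{c_1H_0/\log K}\big\rfloor,\qquad r_{N,J}=\sqrt{H_0\log(J\wedge N)}.\tag{5}$$

**Proposition 2.2.** *There is $c_1>0$, depending only on $(\rho,Q,k_0,\gamma)$, and there are $c,n_0>0$ such that, for $N,J\ge n_0$ and every law satisfying (A1)–(A4),*
$$\mathbb E\|\hat f_\bullet-f_\bullet\|^2\le e^{-c\,r_{N,J}}.$$

### 2.4. Estimation with known Laplace-type noise

The exact exponent will be obtained under the following assumption. The Laplace law corresponds to $\gamma=2$.

- **(A5)** $f^*_\varepsilon(u)=(1+\sigma^2u^2)^{-\gamma/2}$, where $\sigma>0$ and the even integer $\gamma\ge2$ are known.

Fix $\eta\in(0,1)$ and take
$$H=\frac{2\log N}{2\gamma-1}\wedge\frac{2\lambda J}{\gamma-1},\qquad K=\lfloor J/\sqrt H\rfloor,\qquad n=\big\lfloor\sqrt{(1-\eta)H/\log K}\big\rfloor.\tag{6}$$
We average over many perturbations of (3). Let $A_k=K^{n+1-k}$ and $|u|\le m/2$. Start from $\ell_1=u$ for the slope, and from $\ell_1=-uT_1$ for the intercept. For $U\in[-1,1]^n$, run (3) with $s_k$ replaced by
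$$s_k=\frac{\ell_k}{D_k}+\frac{A_kU_k}{10K^2}\qquad\text{when }k\le n.$$
Put $u_k=s_{k-1}-s_k$, with $s_0=s_{q+1}=0$. Given a smooth even density $\varphi$ supported in $[-1,1]$, let
$$V^\beta(u)=\int\prod_{k=1}^{q+1}\frac{e^{iu_kY_{i_k}}}{f_\varepsilon^*(u_k)}\prod_{k=1}^n\varphi(U_k)\,dU .$$
The statistic $V^\alpha(u)$ is the corresponding integral multiplied by $e^{iuY_1}/f^*_\varepsilon(u)$. The estimator is
$$\check f_\bullet(x)=\frac1{2\pi}\int_{-m/2}^{m/2}e^{-iux}\,\overline V{}^\bullet(u)\,du.$$

**Proposition 2.3.** *If $J\to\infty$ and $\log J=o(\log N)$, then uniformly over the laws satisfying (A1), (A2), (A4) and (A5),*
$$\mathbb E\|\check f_\bullet-f_\bullet\|^2\le\exp\Big\{-\big(2\delta\sqrt{1-\eta}+o(1)\big)\sqrt{H\log(J/\sqrt H)}\Big\}.$$

## 3. Optimal rates

### 3.1. Lower bound

We call a density *log-Lipschitz* if it is positive and its logarithm is Lipschitz. Examples are the logistic and Student densities and those of (A5).

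**Proposition 3.1.** *Let $f_\varepsilon$ be log-Lipschitz and put $(\mu,\nu)=(1,1)$. Under (A5), one may instead put $(\mu,\nu)=(\gamma-1,\gamma-\frac12)$. There are constants $c_0\in(0,1)$, $C$ and $J_0$ with the following property.*

*Let $J\ge J_0$, $1\le n\le J$ and $K=J/(c_0n)$. There are two laws satisfying (A1), (A2) and (A4), both with error density $f_\varepsilon$, whose densities $f_\bullet$ and $\tilde f_\bullet$ satisfy*
$$\|f_\bullet-\tilde f_\bullet\|^2\ge J^{-C}(eK)^{-2\delta n},\tag{7}$$
*and such that:*

*(i) the $\chi^2$ divergence between the two distributions of $(T_j,Y_j)_{j\le J}$ is at most $K^{-\nu n^2}$;*

*(ii) these two distributions are equal if $K^{\mu n^2/2}\ge J^C(eK)^ne^{\lambda J}$.*

### 3.2. Main results

For a set $\mathcal E'$ of error densities, consider all laws satisfying (A1), (A2) and (A4) with $f_\varepsilon\in\mathcal E'$. Let $R_{N,J}(\mathcal E')=\inf_{\hat f}\sup\mathbb E\|\hat f-f_\bullet\|^2$ be the minimax risk over them. Let $\Omega_J(\mathcal E')$ be the supremum of $\|f_\bullet-\tilde f_\bullet\|^2$ over pairs of such laws that give the same distribution to the observations. It is the largest squared diameter of an identified set, and
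$$\Omega_J\le4R_{N,J}\quad\text{for every }N.\tag{8}$$

**Theorem 3.2.** *Suppose that $\mathcal E$ contains a log-Lipschitz density $f_0$. There are $c,C,n_0>0$ such that, for all $N,J\ge n_0$,*
$$e^{-C\,r_{N,J}}\le R_{N,J}(\{f_0\})\le R_{N,J}(\mathcal E)\le e^{-c\,r_{N,J}},\qquad r_{N,J}=\sqrt{(J\wedge\log N)\log(J\wedge N)},$$
*and*
$$e^{-C\sqrt{J\log J}}\le\Omega_J(\{f_0\})\le\Omega_J(\mathcal E)\le e^{-c\sqrt{J\log J}}.$$

**Theorem 3.3.** *Assume (A5), and let $H$ be as in (6). If $J\to\infty$ and $\log J=o(\log N)$, then*
$$\log R_{N,J}(\{f_\varepsilon\})\sim-2\delta\sqrt{H\log(J/\sqrt H)}.$$
*Moreover, as $J\to\infty$,*
$$\log\Omega_J(\{f_\varepsilon\})\sim-2\delta\sqrt{\frac{\operatorname{arcsinh}(1/(2\rho))}{\gamma-1}\,J\log J}.$$

### 3.3. Discussion about resulting rates

Theorem 3.2 describes three regimes.

| Number of visits | $J\le\log N$ | $\log N\le J\le N$ | $J\ge N$ |
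|---|---|---|---|
| Order of $\log(1/R_{N,J})$ | $\sqrt{J\log J}$ | $\sqrt{\log N\log J}$ | $\log N$ |

Since $\Omega_J$ is nonincreasing in $J$, it is positive for every $J$. In the first regime, lack of identification determines the order. Even $J=(\log N)^{10}$ visits give a risk larger than every negative power of $N$. In Theorem 3.3, sampling error takes over from lack of identification at $J=\frac{\gamma-1}{(2\gamma-1)\lambda}\log N$. Beyond this point, the exponent does not depend on $\rho$.

The exponent has a simple explanation. Each of the $n$ stages in (3) divides the frequency by $K\approx J/n$, so the frequency $m=K^n$ can be reached. Each stage also requires a division by $f_\varepsilon^*$, and the total cost is a power of $K^{n^2}$. This cost must be offset both by $N^{-1}$ in the variance and by $e^{-\lambda J}$ in the bias.

The loss can be prevented by design. Suppose that $f_\varepsilon\in\mathcal E$ is known and that $T_2$ is deterministic. Then (2) applies to $(Y_2-Y_1)/(T_2-T_1)$, and a spectral cutoff estimates $f_\beta$ at the rate $N^{-2\delta/(2\delta+4\gamma+1)}$. One visit held exactly on schedule thus restores a polynomial rate.

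We do not determine the exact constant for unknown noise, and Gaussian errors are not covered. The minimization in (4) is not meant to be computationally efficient.

## 4. Proofs

### 4.1. Proof of Lemma 2.1

Summation by parts gives
$$S^\beta=\beta(1-\ell_{q+1})+\sum_{k=1}^{q+1}(s_{k-1}-s_k)\varepsilon_{i_k},\qquad s_0=s_{q+1}=0,$$
and $s_k$ is a function of $T_1,\dots,T_{i_k}$. We have $\ell_{k+1}=s_kz$, where $z=i_{k+1}+a-T_{i_{k+1}}$ lies in $[a-\rho,a+\rho]\subset(-\frac12,1)$. Hence $s_{k+1}=s_kz/(i_{k+2}-i_{k+1}+z)$.

For a gap $4K$, the ratio $|s_{k+1}/s_k|$ is at most $1/(3K)$, and so is $|s_1|$. For a gap $1$ it is at most $\kappa$, because the equation $a^2+a=\rho^2$ gives
$$\frac{a+\rho}{1+a+\rho}=\frac{\rho-a}{1+a-\rho}=\kappa.$$
Therefore $|s_k|\le w_k/3$ and $|\ell_{q+1}|\le w_q/3$. In $S^\alpha$ and $S^0$, the multiplier of $S^\beta$ is a function of $T_1,T_2,T_3$ bounded by $3/2$. The lemma follows. □

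### 4.2. Proof of Proposition 2.2

Write $\phi=f^*_\varepsilon$ and take $c_1\le1/12$. Since $\log(J\wedge N)\le H_0$, we have for large $n_0$
$$n\ge1,\quad J'\ge J/2,\quad n^2\log K\le c_1H_0,\quad c\,r_{N,J}\le\log m\le c_1\log N,$$
and $K$ is as large as we wish.

Every $\psi\in\mathcal E^*$ is $\sqrt Q$-Lipschitz and satisfies $|\psi(u)-1|\le Qu^2/2$. Together with (A3), this gives $1/|\psi(u)|\le\omega(u):=(1+|u|)^{\gamma'}$ for some $\gamma'=\gamma'(Q,k_0,\gamma)$. By Lemma 2.1, for $|u|\le m$,
$$|W^\diamond(u,\psi)|\le M:=\omega(m)^4\prod_{k\ge1}\omega(mw_k)\le e^{Cn^2\log K}\le e^{Cc_1H_0}.$$
Here $C$ depends only on $(\rho,Q,k_0,\gamma)$, which will justify the choice of $c_1$.

If $|\psi-\tilde\psi|\le\epsilon$ on $[-m,m]$, then $|\psi-\tilde\psi|(x)\le\epsilon\wedge Qx^2\le\sqrt{Q\epsilon}\,|x|$ there. Since $\sum_j\sup|b_j|\le C$, we get
$$|W^\diamond(u,\psi)-W^\diamond(u,\tilde\psi)|\le CM^2m\sqrt\epsilon .\tag{9}$$
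Similarly, $u\mapsto\mathbb EW^0(u,\psi)$ is $CM^2$-Lipschitz. Removing the factor $e^{iu\tau\beta}$ from $W^\diamond$ changes its mean by at most $CM\kappa^{J'}$. In particular, by (2),
$$|\mathbb EW^\diamond(u,\phi)-\mathbb Ee^{iu\diamond}|\le CM\kappa^{J'}.\tag{10}$$

*Step 1: the fitted equation.* The entropy bound for Lipschitz functions gives $\log(|\Psi_N||\mathcal U|)\le CmN^{1/3}\le CN^{5/12}$. By Hoeffding's inequality, with probability at least $1-1/N$,
$$|\overline W{}^0-\mathbb EW^0|\le MN^{-1/4}\quad\text{on }\mathcal U\times\Psi_N.$$
On this event, compare $\hat\psi$ with a point of the net within $N^{-1/3}$ of $\phi$. The preceding bounds show that $\psi=\hat\psi$, regarded as a fixed function, satisfies
$$\sup_{|u|\le m}\Big|\mathbb E\prod_j\frac{e^{iub_j^0\varepsilon_j}}{\psi(ub^0_j)}-1\Big|\le CM^2m\,(N^{-1/6}+\kappa^{J/2})\le\epsilon:=e^{-c_2H_0}.\tag{11}$$
Here $c_2=\frac1{12}\wedge\frac\lambda4$ and $c_1$ is small enough.

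*Step 2: stability of the equation.* Let $h=\phi/\psi$ and
$$\mathcal B(u)=(Q\vee100)\,\epsilon^{1/4}|u|^{3/2}\prod_{l\ge0}\omega(u/K^l)^4 .$$
For small $c_1$ we have $\mathcal B(m)\le e^{-c_2H_0/5}\le1/3$. We claim that
$$|h(u)-1|\le\mathcal B(u)\qquad\text{for }|u|\le m.\tag{12}$$
For $|u|\le\sqrt\epsilon$, this follows from $|h(u)-1|\le\omega(u)Qu^2$. By induction on dyadic intervals, it suffices to treat $\sqrt\epsilon<|u|\le m$ assuming (12) on $[-|u|/2,|u|/2]$.

Put $X_j=e^{iub_j^0\varepsilon_j}/\phi(ub_j^0)$. As $(b_1^0,b_2^0,b_3^0)=(-\frac12,1,-\frac12)$, telescoping and (2) show that the expectation in (11) equals $h(u)h(-u/2)^2(1+z)$, where
$$z=\sum_{j\ge4}\mathbb E\Big[\big(h(ub_j^0)-1\big)\prod_{i<j}X_i\prod_{4\le i<j}h(ub^0_i)\Big].$$
Both $|X_i|$ and $|X_ih(ub_i^0)|$ are at most $\omega(ub^0_i)$. So the term $j=i_1$ is at most $\omega(u)^3\mathcal B(u/K)\le K^{-3/2}\mathcal B(u)$.

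For $j=i_{k+1}$, the product over $i<j$ is at most $C\prod_{0\le l<k\wedge n}\omega(u/K^l)^4$, because $|u|w_l\le\kappa^{l-n}$ for $l\ge n$. The remaining factor is at most
$$\mathcal B(uw_k)\le w_k^{3/2}\,\mathcal B(u)\prod_{0\le l<k\wedge n}\omega(u/K^l)^{-4}.$$
Writing $\mathcal B=\mathcal B(u)$, we obtain $|z|\le CK^{-3/2}\mathcal B\le0.01\mathcal B$. We also have $\epsilon\le0.01\mathcal B$ and $|h(-u/2)-1|\le2^{-3/2}\mathcal B\le0.36\mathcal B$. Hence (11) gives
$$|h(u)-1|\le\frac{1+0.01\mathcal B}{(1-0.01\mathcal B)(1-0.36\mathcal B)^2}-1\le\frac{0.74\,\mathcal B}{1-0.73\,\mathcal B}\le\mathcal B.$$
This proves (12).

*Step 3: the risk.* On the event of Step 1, $|\hat\psi-\phi|\le e^{-c_2H_0/5}$ on $[-m,m]$, and (9) allows us to replace $\hat\psi$ by $\phi$ in $\overline W{}^\bullet$. Off this event, the replacement costs at most $2M$. The variance of $\overline W{}^\bullet(u,\phi)$ is at most $M^2/N$, and its bias is bounded by (10). By Plancherel's formula,
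$$\mathbb E\|\hat f_\bullet-f_\bullet\|^2\le Lm^{-2\delta}+Cm^3M^4e^{-c_2H_0/5}\le Lm^{-2\delta}+e^{-c_2H_0/10}$$
for small $c_1$. Since $r_{N,J}\le H_0$, the proof is complete. □

### 4.3. Proof of Proposition 2.3

Under (6) we have $K\ge c\sqrt J$, $n\to\infty$, $n\le J$, $J'\sim J$ and $\log m=o(H)$. We treat the slope. The intercept only adds a factor bounded by $Cm^\gamma$, which is covered by (2).

For $k\le n$ we have $3K\le\Delta_k\le5K$ and $|1-\Delta_k/D_k|\le1/(3K)$. By induction, $|\ell_k|\le A_k$ for $k\le n+1$, and $A_{n+1}=1$. As in Lemma 2.1, it follows that $|s_k|\le C\kappa^{k-n}$ for $k>n$ and that $|\ell_{q+1}|\le C\kappa^{J'}$.

Fix the times, and change variables from $U$ to $y_k=\ell_k/A_k\in[-1,1]$, $2\le k\le n+1$. With $y_1=\ell_1/A_1$,
$$U_k=\frac{10K^2}{\Delta_k}\Big(1-\frac{\Delta_k}{D_k}\Big)y_k-\frac{10K}{\Delta_k}\,y_{k+1}.$$
The coefficients are bounded, and the Jacobian is a constant at most $4^n$. Let $\mathcal A(y)$ be this Jacobian times $\prod_k\varphi(U_k)/\prod_kf_\varepsilon^*(u_k)$. Since $\ell_{q+1}$ depends on $y$ only through $y_{n+1}$,
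$$V^\beta(u)=e^{iu\beta}\int_{-1}^1e^{-i\beta\ell_{q+1}}I(y_{n+1})\,dy_{n+1},\qquad I=\int\mathcal A(y)\,e^{i\sum_ku_k\varepsilon_{i_k}}dy_2\cdots dy_n .$$
Applying (2) for each fixed $U$ gives $\mathbb E[\int I\,dy_{n+1}\mid\alpha,\beta]=1$.

For $k\le n+1$, $u_k$ is an affine function of at most three consecutive variables $y_l$, with coefficients at most $CA_{(k-1)\vee1}$. The later $u_k$ depend on $y_{n+1}$ only and contribute a bounded factor. Now $1/f_\varepsilon^*$ is a polynomial of degree $\gamma$, and each of $y_2,\dots,y_n$ occurs in at most five factors of $\mathcal A$. So every derivative of $\mathcal A$ of order at most one in each of these variables is bounded by $C^nm^{2\gamma}\prod_{k=2}^nA_k^\gamma$.

Put $z_k=(\varepsilon_{i_{k+1}}-\varepsilon_{i_k})/\Delta_k$. The phase equals $\sum_k(\ell_k-\ell_{k+1})z_k$, so the coefficient of $y_k$ is $A_k(z_k-z_{k-1})$ for $2\le k\le n$. Integrating by parts once in each variable whose coefficient exceeds $1$ in modulus, we get
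$$|I|\le I_0:=C^nm^{2\gamma}\prod_{k=2}^nA_k^\gamma\Big(1\wedge\frac1{A_k|z_k-z_{k-1}|}\Big).$$
Given $\mathcal F_{i_{k+1}}$, the earlier brackets are known and $z_k-z_{k-1}$ has a density bounded by $CK$. The $k$-th bracket therefore has conditional mean at most $CK\log(2A_k)/A_k$ and conditional second moment at most $CK/A_k$. Since $\sum_{k=2}^n\log A_k=\frac12n(n-1)\log K$, successive conditioning yields
$$\mathbb E[I_0\mid\alpha,\beta]\le K^{(\gamma-1+o(1))n^2/2},\qquad\mathbb EI_0^2\le K^{(2\gamma-1+o(1))n^2/2}.$$

Recall that $n^2\log K\le(1-\eta)H$. The variance of $\overline V{}^\beta(u)$ is then at most $N^{-\eta+o(1)}$. Its bias is at most $C\kappa^{J'}\mathbb E[|\beta|I_0]\le e^{-(\eta+o(1))\lambda J}$. Hence the risk is at most $Cm^{-2\delta}+me^{-c\eta H}$. The second term is negligible, and $\log m\sim\{(1-\eta)H\log(J/\sqrt H)\}^{1/2}$. □

### 4.4. Proof of Proposition 3.1

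Write $f=f_\varepsilon$, $\theta=(\alpha,\beta)$, $x_t=(1,t)$ and $d_t=(-t,1)$. Let $\partial_t$ denote the derivative in $\theta$ along $d_t$; it annihilates functions of $x_t\cdot\theta$. Let $\mathcal T_j=\{j-\rho,j+\rho\}$ and $\Theta=[-J^{-2},J^{-2}]^2$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Set
$$\varsigma=2\rho\wedge(1-2\rho),\qquad c_0=\varsigma/22,\qquad v=J^b(eK)^n.$$
The constant $b\ge7$ is chosen in Step 4, and the exponents $C$ appearing before that choice do not depend on it. Throughout, $J$ is large.

*Step 1: the reference law.* For $t'\in\mathcal T_{j-1}$, write $d_{t'}=\sum_{t\in\mathcal T_j}\Lambda(t',t)d_t$. Then
$$\big(|\Lambda(t',t)|\big)=\frac1{2\rho}\begin{pmatrix}1+2\rho&1\\1&1-2\rho\end{pmatrix}.$$
The largest eigenvalue of this matrix is $e^\lambda$. Let $\pi$ be a positive eigenvector, and define the transition probabilities $p(t|t')=e^{-\lambda}|\Lambda(t',t)|\pi(t)/\pi(t')$. They are bounded below, and along every path
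$$\prod_{i<l\le j}\frac{|\Lambda(t_{l-1},t_l)|}{p(t_l|t_{l-1})}\le Ce^{\lambda J}.\tag{13}$$
Under $P_0$, the times form this Markov chain with $T_1$ uniform on $\mathcal T_1$, $\theta$ has density $G$, and the times, $\theta$ and the errors are independent. We abbreviate $p_j=p(t_j|t_{j-1})$, with $p_1=1/2$.

*Step 2: admissible perturbations.* Let
$$g(z,y)=1+\chi(Jz)\Big(\frac{f(y-z)}{f(y)}-1\Big),\qquad g_j(\theta)=g(x_{t_j}\cdot\theta,y_j),\qquad g_0=1.$$
Then $|g-1|\le C/J$ and $|\partial_zg|\le C$. On $\Theta$ we have $f(y_j-x_{t_j}\cdot\theta)=f(y_j)g_j(\theta)$.

Consider bounded real functions $F_j(\theta;t_1,\dots,t_j,y_1,\dots,y_{j-1})$, $0\le j\le J$, which vanish for $\theta\notin\Theta$. Call the sequence *admissible* if $\int F_0=0$ and, almost everywhere,
$$\sum_{t_j\in\mathcal T_j}p_jF_j=g_{j-1}F_{j-1},\qquad1\le j\le J.\tag{14}$$
In that case $h_j=F_j/(G\prod_{i<j}g_i)$ is a centred $P_0$-martingale for the filtration $\sigma(\mathcal F_j,\varepsilon_j)$.

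Put $\epsilon=J^{-4}v^{-\delta}$. If $|F_J|\le2J^3$, then $dP_1=(1+\epsilon h_J)dP_0$ is a probability. Its density on $\sigma(\mathcal F_j,\varepsilon_j)$ is $1+\epsilon h_j$, which is $\mathcal F_j$-measurable. Hence $P_1$ satisfies (A1) and (A2) with the same error density. Under $P_1$, $\theta$ has density $G+\epsilon F_0$. The two densities of the observations differ by
$$\epsilon\prod_jp_jf(y_j)\int_\Theta g_JF_J\,d\theta.\tag{15}$$
As $g_J$ is constant along $d_{t_J}$, (15) depends on $F_J$ only through its integrals over the lines parallel to $d_{t_J}$.

*Step 3: a visit rule for each frequency.* The spectrum of a bounded function of $\theta$ is the support of its distributional Fourier transform. To a frequency $\xi\in\mathbb R^2$ we attach the affine function $\ell_\xi(t)=\xi\cdot d_t$. For $B\ge1$, let $g^B$ be the convolution of $g$, in the variable $z$, with the kernel whose Fourier transform is $\chi(\cdot/B)$. Define $g_j^B$ accordingly.

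We build functions $\Phi_j$ satisfying (14) as finite sums of pieces. A *fresh piece* has a generation $k$, a birth stage $i$ and a height $A$, and its spectrum lies in $\{|\ell_\xi(t_i)|\ge A\}$. We start from $\Phi_0=\sin(v\,\bullet)$. With the convention $t_0=-1$, it is fresh, with generation $0$, birth stage $0$ and height $v$.

A piece of generation $n$ is simply multiplied by $g_j$ at the end of each stage $j$ after its birth. A fresh piece $F$ of generation $k<n$ is treated as follows. Put
$$a_j=\frac{c_0A}{j-i}\quad(j>i),\qquad B=\frac{c_0A}{3J^3}.$$

For $\xi$ in the spectrum of $F$, at most one time $t\in\mathcal T_j$, among all $j>i$, satisfies $|\ell_\xi(t)|\le3a_j$. Indeed, suppose that there are two, and that the earlier one lies in $\mathcal T_j$. The slope of $\ell_\xi$ is then at most $6a_j/\varsigma$ in modulus. This gives the contradiction
$$|\ell_\xi(t_i)|\le3a_j+3(j-i)\,6a_j/\varsigma\le21c_0A/\varsigma<A.$$

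For $t\in\mathcal T_j$ with $j>i$, let $F^t$ be the image of $F$ under the Fourier multiplier $\chi(\ell_\xi(t)/a_j)$. This multiplier is a convolution along $d_t$ with a measure of total variation $C$. We say that $F^t$ *forbids* $t$, and that the remainder $F-\sum_tF^t$ forbids nothing. By the previous paragraph, on the spectrum of each of these parts,
$$|\ell_\xi(t)|\ge2a_j\quad\text{for every }j>i\text{ and every }t\in\mathcal T_j\text{ that it does not forbid}.\tag{16}$$

At each stage $j>i$, each part goes through two operations.

1. *Selection.* If it forbids some $t\in\mathcal T_j$, it is multiplied by $\mathbb 1\{t_j\ne t\}/p_j$.
2. *Observation.* Its product with $g_j^B$ continues as the same part. Its product with $g_j-g_j^B$ becomes a fresh piece of generation $k+1$, with birth stage $j$ and height $a_j$.

We must check that this last piece is fresh. Multiplication by $g_l^B$ shifts frequencies by $ux_{t_l}$ with $|u|\le3B$, which changes $\ell_\xi(t)$ by $u(t_l-t)$. The cumulated change is at most $3BJ^2\le a_j$. So by (16), after the selection at stage $j$, every part has its spectrum in
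$$\{|\ell_\xi(t_j)|\ge a_j\}.\tag{17}$$
Multiplication by a bounded function of $x_{t_j}\cdot\theta$ commutes with convolutions along $d_{t_j}$, and therefore preserves (17).

Let $\Phi_j$ be the sum of all parts and pieces of generation $n$ present just after the selection at stage $j$. The selection factors have mean one, so $(\Phi_j)$ satisfies (14).

*Step 4: size of the pieces.* The height in generation $k$ is $vc_0^k$ divided by a product of $k$ positive integers with sum at most $J$. By the inequality of arithmetic and geometric means, and since $(n/k)^k\le e^n$,
$$v\ge A\ge v(c_0k/J)^k\ge J^bK^{n-k}.\tag{18}$$

Uniformly in $z$,
$$|g-g^B|\le J^CB^{-\mu},\qquad|\partial_z(g-g^B)|\le J^CB^{1-\mu},\qquad\int(g-g^B)^2f(y)dy\le J^CB^{-2\nu}.\tag{19}$$
For $\mu=\nu=1$ this follows from $|\partial_zg|\le C$. Under (A5), $f$ is of class $C^{\gamma-2}$ and $f(x)=P(|x|)e^{-|x|/\sigma}$, where $P$ is a polynomial with positive coefficients. So $\partial_z^{\gamma-1}g$ is bounded by $J^C$ and is $J^C$-Lipschitz on each side of $z=y$. As a function of $z$ with values in $\mathbb L^2(f)$, it is thus Hölder of order $1/2$ with constant $J^C$. All moments of positive order of the kernel vanish, and Taylor's formula gives (19).

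Fix the times and consider the two norms
$$|F|_v=\sup|F|+v^{-1}\sup_y\operatorname{Lip}_\theta(F),\qquad|F|_2=\sup_\theta\Big(\int F^2\prod_jf(y_j)dy_j\Big)^{1/2}.$$
A convolution in $\theta$ multiplies either norm by at most the total variation of the measure. The first norm is submultiplicative, and so is the second for factors involving disjoint sets of variables $y_j$. By (18) and (19),
$$|g_j-g_j^B|_v\le J^CA^{-\mu},\qquad|g_j-g_j^B|_2\le J^CA^{-\nu}.$$
For large $b$, both norms of $g_j$ and $g_j^B$ are at most $1+C/J$.

The parts of a fresh piece $F$ have total norm at most $CJ|F|$, in either norm. This remains true at all later stages, since each part meets at most one selection factor and at most $J$ factors $g^B_j$. The fresh pieces born from them thus have total $v$-norm at most $J^CA^{-\mu}|F|_v$ and total $2$-norm at most $J^CA^{-\nu}|F|_2$.

Choose $b$ larger than these exponents $C$. By (18), the two factors are at most $K^{-\mu(n-k)}$ and $K^{-\nu(n-k)}$. Multiplying over $k<n$, we obtain at every stage:

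- the total $v$-norm of all terms of $\Phi_j$ is at most $J^3$;
- the terms of generation $n$ have total $v$-norm at most $CK^{-\mu n^2/2}$ and total $2$-norm at most $CK^{-\nu n^2/2}$.

*Step 5: proof of (7) and (i).* Let $\zeta(\theta)=\zeta_1(\alpha)\zeta_1(\beta)$, with $\zeta_1$ from Lemma A.3. The sequence $F_j=\zeta\Phi_j$ is admissible and bounded by $J^3$.

The density $f_\bullet$ changes by $\epsilon(\int\zeta_1)\zeta_1(x)\sin(vx)$. The other marginal and the second moments do not change. By interpolation between integer orders, the Sobolev norm of this change is at most $C\epsilon v^\delta=CJ^{-4}$, so (A4) holds. Its squared $\mathbb L^2$ norm is at least $c\epsilon^2J^{-6}$, which is (7).

Let $F$ be a term of $\Phi_j$ of generation less than $n$, and let $s=J^3$. By (17), (18) and Lemma A.2, we can write $F=\partial_{t_j}^s\tilde F$ with $|\tilde F|_v\le(CJ^{-b})^s|F|_v$. On every line parallel to $d_{t_j}$, the function $\zeta F$ has the same integral as $(-1)^s\tilde F\,\partial_{t_j}^s\zeta$. Moreover $|\partial_{t_j}^s\zeta|_v\le(CJ^6)^s$.

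Make this replacement in $F_j$ for all such terms, and call the result $Z_j$. The replaced terms have total $v$-norm at most $e^{-J^3}\le K^{-\nu n^2/2}$. Thus $Z_j$ is supported in $\Theta$, has the same line integrals along $d_{t_j}$ as $F_j$, and satisfies
$$|Z_j|_v\le CK^{-\mu n^2/2},\qquad|Z_j|_2\le CK^{-\nu n^2/2}.\tag{20}$$

Under $P_0$, the density of the observations is at least $c|\Theta|\prod_jp_jf(y_j)$. By (15) and the Cauchy–Schwarz inequality, the $\chi^2$ divergence is at most $C|\Theta|\max_t|Z_J|_2^2\le K^{-\nu n^2}$. This is (i).

*Step 6: proof of (ii).* We remove the remaining line integrals exactly. Put $Z_0=0$ and
$$\Xi_j=g_{j-1}Z_{j-1}-\sum_{t_j}p_jZ_j.$$
By (14), the equality of line integrals and $\int F_0=0$, we have $\int\Xi_j\,d\theta=0$.

Let $\vartheta$ be the triangular density on $[-J^{-2},J^{-2}]$, and let $\tilde\Xi_j(\beta)=\int\Xi_j\,d\alpha$. The vector field
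$$\mathbf V_j=\Big(\int_{-\infty}^\alpha\big[\Xi_j(x,\beta)-\vartheta(x)\tilde\Xi_j(\beta)\big]dx,\ \ \vartheta(\alpha)\int_{-\infty}^\beta\tilde\Xi_j(x)dx\Big)$$
is supported in $\Theta$ and has divergence $\Xi_j$. Decompose it as $\mathbf V_j=\sum_{t_j}p_jV_{j,t_j}d_{t_j}$. By (20), $|V_{j,t_j}|_v\le J^CK^{-\mu n^2/2}$.

Define $\Gamma_0=0$, $\Pi_1=V_{1,t_1}$ and
$$\Pi_j=V_{j,t_j}+\frac{\Lambda(t_{j-1},t_j)}{p_j}\,g_{j-1}\Pi_{j-1}\quad(j\ge2),\qquad\Gamma_j=Z_j+\partial_{t_j}\Pi_j\quad(j\ge1).$$
Then $\sum_{t_1}p_1\Gamma_1=0$. For $j\ge2$, the definition of $\Lambda$ and the identity $\partial_{t_{j-1}}g_{j-1}=0$ give
$$\sum_{t_j}p_j\Gamma_j=\sum_{t_j}p_jZ_j+\Xi_j+\partial_{t_{j-1}}(g_{j-1}\Pi_{j-1})=g_{j-1}\Gamma_{j-1}.$$
So $(\Gamma_j)$ is admissible. By (13), $|\Pi_j|_v\le J^Ce^{\lambda J}K^{-\mu n^2/2}$, and therefore
$$|\Gamma_j|\le J^C(eK)^ne^{\lambda J}K^{-\mu n^2/2}.$$

Under the condition in (ii), this bound is at most $1$. We may then apply Step 2 to $F_j-\Gamma_j$, which has the same initial term $F_0$. The function $F_J-\Gamma_J=(F_J-Z_J)-\partial_{t_J}\Pi_J$ has zero line integrals along $d_{t_J}$, so (15) vanishes. □

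### 4.5. Proof of Theorem 3.2

The upper bound on $R_{N,J}$ is Proposition 2.2. The upper bound on $\Omega_J$ follows from (8) with $N\ge e^J$.

For the lower bounds, apply Proposition 3.1 to $f_0$, and let $C'$ be a large constant. With $n=\lceil C'\sqrt{J/\log J}\rceil$ we have $\sqrt J\le K\le J/c_0$ for large $J$, and the condition in (ii) holds. So (7) gives $\Omega_J\ge e^{-C\sqrt{J\log J}}$. By (8), this also settles the case $J\le\log N$.

If $\log N<J\le N$, take $n=\lceil C'\sqrt{\log N/\log J}\rceil$. Again $\sqrt J\le K\le J/c_0$, and the $\chi^2$ divergence is at most $1/N$. Lemma A.1 and (7) give $R_{N,J}\ge e^{-C\sqrt{\log N\log J}}$.

If $J>N$, then $r_{N,J}=\log N$. Take $T_j=j$, and multiply $G$ by $1+cN^{-1/2}h(\bullet)$, where $h\neq0$ is a fixed smooth odd function with compact support. Lemma A.1 gives $R_{N,J}\ge c/N$. □

### 4.6. Proof of Theorem 3.3

The upper bound on $R_{N,J}$ follows from Proposition 2.3 by letting $\eta\to0$.

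For the lower bound, fix $\eta>0$ and apply Proposition 3.1 with $(\mu,\nu)=(\gamma-1,\gamma-\frac12)$ and
$$n=\Big\lceil\sqrt{(1+\eta)H/\log(J/\sqrt H)}\Big\rceil.$$
Then $n\to\infty$, $\log K\sim\log(J/\sqrt H)\asymp\log J$ and $n^2\log K\sim(1+\eta)H$.

If $H=2\log N/(2\gamma-1)$, the $\chi^2$ divergence is at most $N^{-1-\eta+o(1)}$. Otherwise $K^{\mu n^2/2}=e^{(1+\eta+o(1))\lambda J}$ while $J^C(eK)^n=e^{o(J)}$, so (ii) applies. In both cases, Lemma A.1 and (7) give
$$R_{N,J}\ge\exp\Big\{-\big(2\delta\sqrt{1+\eta}+o(1)\big)\sqrt{H\log(J/\sqrt H)}\Big\}.$$
Letting $\eta\to0$ proves the first statement.

For the second, take $N=\lceil e^{J^2}\rceil$. Then $H\log(J/\sqrt H)\sim\lambda J\log J/(\gamma-1)$. The lower bound above comes from (ii), so it applies to $\Omega_J$. The upper bound follows from (8). □

## Appendix A

**Lemma A.1** (Tsybakov, 2009, Theorem 2.2). *If two distributions of one individual's observations have $\chi^2$ divergence at most $1/N$, then every estimator based on $N$ individuals has risk at least $c\|f_\bullet-\tilde f_\bullet\|^2$ under one of the two laws. The constant $c>0$ is universal.*

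**Lemma A.2** (Bohr's inequality). *Let $F$ be bounded and Lipschitz on $\mathbb R^2$, with spectrum in $\{|\xi\cdot d|\ge A\}$. Then $F$ is the derivative along $d$ of the convolution of $F$ with a real measure of total variation at most $C/A$.*

*Proof.* The odd function $(1-\chi(4u))/u$ and its derivative are square integrable, so its product with $i$ is the Fourier transform of a real integrable function. The function equals $1/u$ for $|u|\ge3/4$. Rescale by $A$ and carry the measure onto the line $\mathbb Rd$. Convolution does not enlarge the spectrum, so the lemma can be iterated. □

**Lemma A.3.** *There is an even function $\zeta_1$ with values in $[0,1]$, supported in $[-J^{-2},J^{-2}]$ and equal to $1$ on the middle half of this interval, such that $|\zeta_1^{(k)}|\le(CJ^5)^k$ for $k\le J^3+1$.*

*Proof.* Convolve the indicator of $[-\frac34J^{-2},\frac34J^{-2}]$ with $J^3+2$ centred uniform densities of width $J^{-5}/8$. □
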